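# Sparsity Alone Forces the Equivalence of Graphical Lasso and Thresholding for Planar Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical lasso is known to select nearly the same edges as thresholding when its regularization parameter is large. This leaves open whether a smaller parameter can give a graph that is equally sparse and more accurate. We answer this question for noisy electrical circuits, a model on which the similarity of the two methods was originally observed. Consider a large, weakly grounded planar circuit with $n$ nodes, bounded degrees and comparable conductances, and any sample size that grows faster than $\log n$. Simultaneously for all regularization parameters, every sparse solution of graphical lasso is of one of two types. Either it is a thresholded graph up to near-ties, or it contains almost every pair of nodes within distance two. Hence the two methods are equivalent whenever fewer edges are requested than the square of the circuit graph contains, and this bound is sharp. Planarity is used only through recurrence of the random walk, without which the result is false. For a uniform resistor chain, every solution with the correct number of edges asymptotically misses one third of the circuit, even with infinitely many samples.

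**Keywords:** Graphical Lasso, Thresholding, Electrical Circuits, Gaussian Free Field, Recurrence

## 1. Introduction

The zeros of an inverse correlation matrix describe the conditional independence structure of a Gaussian vector. The standard tool for locating them from few samples is graphical lasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). Given an $n\times n$ sample correlation matrix $\Sigma$ and a number $\lambda>0$, it returns the unique solution $S^{\rm opt}$ of

$$\underset{S\succ0}{\text{minimize}}\quad-\log\det S+\operatorname{trace}(\Sigma S)+\lambda\sum_{i,j}|S_{ij}|.\tag{1}$$

A graph with $k$ edges can then be estimated in two ways:

- *Graphical lasso:* search for a value of $\lambda$ at which the support graph $\widehat G_\lambda$ of $S^{\rm opt}$ has $k$ edges.
- *Thresholding:* keep the $k$ pairs with the largest $|\Sigma_{ij}|$. This graph is denoted by $\mathcal G(\Sigma_k)$.

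The first method is meant to separate direct from indirect dependence, which the second does not attempt. Nevertheless, Sojoudi (2016) found that they give almost the same graphs. On a mesh circuit driven by thermal noise, a model due to Sojoudi and Doyle (2014), they shared 178 of 180 edges. That paper gave a sufficient condition on $S^{\rm opt}$, which is expected to hold for large $\lambda$. Fattahi and Sojoudi (2019) and Zhang et al. (2018) later obtained conditions on the soft-thresholded data matrix. For arbitrary $\lambda$, graphical lasso and thresholding at level $\lambda$ are known to have the same connected components (Witten et al., 2011; Mazumder and Hastie, 2012).

None of these results shows that a sparse solution must be a thresholded graph. The number of edges is not monotone in $\lambda$, so sparse solutions can reappear at small $\lambda$. This is also where one would expect graphical lasso to outperform thresholding, since it is consistent there under an incoherence condition (Ravikumar et al., 2011). That condition can fail (Meinshausen, 2008; Heinävaara et al., 2016), but its failure does not tell us which graphs appear on the regularization path.

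For circuit models, Kelner et al. (2020) reported experiments in which graphical lasso fails. They also gave a different algorithm that recovers every circuit considered below from $O(\log n)$ samples. Kelner et al. (2021) proved a sample size lower bound for the regression lasso with random walk covariates. When the estimate is *constrained* to be a Laplacian, the $L_1$ penalty reduces to a trace (Egilmez et al., 2017) and can produce a complete graph (Ying et al., 2020). We use this trace identity in Lemma 10, although (1) has no such constraint.

This paper classifies the sparse solutions of (1), over all $\lambda$, for weakly grounded recurrent circuits. All weakly grounded planar circuits of bounded geometry belong to this class. Let $G$ be the circuit graph, and let $G^2$ join the pairs at distance one or two in $G$.

- Every sparse solution is essentially a thresholded graph or contains almost all of $G^2$ (Theorem 14). Therefore the two methods agree when $k$ is below the number of edges of $G^2$. In particular, graphical lasso recovers the circuit only if thresholding does, up to near-ties (Corollary 15).
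- An exact version holds for a fixed circuit of any topology with sufficiently weak grounding (Theorem 16).
- Recurrence cannot be dropped, and the range of $k$ cannot be enlarged (Examples 1 and 2).

Section 2 proves the main results, and Section 3 shows their sharpness. Sections 4 and 5 treat resistor chains and meshes. Section 6 concludes.

### 1.1 Notations and Definitions

**Notations:** The $i^{\rm th}$ column of a matrix $F$ is $F_i$, and $\|F\|_1$ is the sum of the absolute values of its entries. We write $\langle F,F'\rangle=\operatorname{trace}(F^TF')$ and $\|a\|_F^2=a^TFa$. The Frobenius norm is $\|\cdot\|_{\rm Fr}$. The all-ones vector and matrix are $\mathbf 1$ and $J$. The number of edges of a graph $H$ is $|H|$. Distances and the balls $B_\ell(i)$ always refer to $G$. The $k^{\rm th}$ largest of the numbers $|\Sigma_{ij}|$, $i<j$, is $\sigma_k$. Since $\widehat G_\lambda$ is empty for $\lambda\ge1$, we take $0<\lambda<1$ and set $t=1-\lambda$.

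**Definition 1** *A circuit consists of a graph $G$ on $n$ nodes, positive edge conductances with Laplacian $L$, and ground conductances $g_i\ge0$, at least one of which is positive in each component. Its voltage vector is $x\sim\mathcal N(0,\Gamma)$, where*

$$C=L+\operatorname{diag}(g),\qquad\Gamma=C^{-1},\qquad v_i=\Gamma_{ii}.$$

*The matrix $\widehat\Gamma$ is the average of $xx^T$ over $r$ independent samples. The correlation matrices of $\Gamma$ and $\widehat\Gamma$ are $\Sigma_*$ and $\Sigma$. The case $r=\infty$ means $\widehat\Gamma=\Gamma$.*

We consider sequences of circuits with $n\to\infty$. Their degrees are at most $d$, their edge conductances lie in $[1,K]$, and $g_i\le K$, for constants $d$ and $K$. The size of the smallest component tends to infinity. Put $\beta=(2d+1)K$, which bounds the absolute row sums of $C$ and $L$.

The letter $u$ denotes a uniformly random node. The symbols $\mathbb E$, $\Pr$, $O_p$ and $o_p$ refer to this choice only. Because $G$ has bounded degree, an $O_p$ or $o_p$ estimate at $u$ holds simultaneously at all nodes of $B_\ell(u)$, for every fixed $\ell$.

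**Definition 2** *Let $\operatorname{cap}_\ell(i)$ be the minimum of $f^TLf$ over vectors $f$ with $f_i=1$ that vanish outside $B_\ell(i)$. A sequence of circuits is*

- *weakly grounded if $\sum_ig_i=o(n)$;*
- *recurrent if $\lim_{\ell\to\infty}\limsup_n\mathbb E\operatorname{cap}_\ell(u)=0$;*
- *balanced if $\max_iv_i=O(\mathbb Ev_u)$.*

Every planar sequence is recurrent. Indeed, each subsequence has a further subsequence along which the rooted graphs $(G,u)$ converge locally in distribution. Benjamini and Schramm (2001) proved that every such limit of finite planar graphs of bounded degree is almost surely recurrent, which means that its capacities decrease to zero.

## 2. Main Results

Sections 2.1 and 2.2 apply to every correlation matrix $\Sigma$. From Section 2.3 through Corollary 15, the circuits are weakly grounded and recurrent, and

$$\delta:=\sqrt{(\log n)/r}\longrightarrow0.$$

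### 2.1 Optimality Conditions

Write $X=S^{\rm opt}$. The standard optimality conditions (Sojoudi, 2016, Lemma 3) state that $X\succ0$ solves (1) if and only if

$$X^{-1}=\Sigma+\lambda Z,\qquad|Z_{ij}|\le1,\qquad Z_{ij}=\operatorname{sign}(X_{ij})\ \text{ whenever }X_{ij}\ne0.\tag{2}$$

If the support is restricted to a graph $H$, the same conditions apply on the diagonal and on the edges of $H$. In both cases the solution is continuous in $(\Sigma,\lambda)$.

**Lemma 3** *We have $\lambda\|X\|_1\le n$ and $(1-\lambda)\langle X,\Sigma\rangle+2\lambda\operatorname{trace}X\le n$.*

**Proof** Pairing (2) with $X$ gives $\langle X,\Sigma\rangle+\lambda\|X\|_1=n$. Now use $\langle X,\Sigma\rangle\ge0$ and $\|X\|_1\ge\langle X,2I-\Sigma\rangle$. ∎

### 2.2 Conditions for Equivalence

Define $b_i=\sum_{j\ne i}|X_{ij}|/X_{ii}$. The first condition involves only the two rows under consideration.

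**Lemma 4** *For all $i\ne j$,*

$$|\Sigma_{ij}|>\lambda+t\sqrt{b_ib_j}\quad\Longrightarrow\quad X_{ij}\ne0\quad\Longrightarrow\quad|\Sigma_{ij}|>\lambda-t\sqrt{b_ib_j}.$$

**Proof** Let $\Omega=X^{-1}$ and $p_i=e_i-X_i/X_{ii}$. By (2), $X_{ij}\Omega_{ij}\ge-t|X_{ij}|$. Since $(X\Omega)_{ii}=1$,

$$\|p_i\|_\Omega^2=1+\lambda-\frac1{X_{ii}}=-\sum_{j\ne i}\frac{X_{ij}\Omega_{ij}}{X_{ii}}\le tb_i.\tag{3}$$

The Cauchy–Schwarz inequality gives

$$\Big|\Omega_{ij}+\frac{X_{ij}}{X_{ii}X_{jj}}\Big|=|p_i^T\Omega p_j|\le t\sqrt{b_ib_j}.\tag{4}$$

Substituting $\Omega_{ij}=\Sigma_{ij}+\lambda Z_{ij}$ proves both implications. ∎

The next lemma is a form of the known equivalence for large $\lambda$ (Sojoudi, 2016; Fattahi and Sojoudi, 2019).

**Lemma 5** *Let $H$ have maximum degree at most $D\ge1$, and let $D^2t\le1/2$. Suppose that $H$ contains either $\widehat G_\lambda$ or all pairs with $|\Sigma_{ij}|>\lambda-D^2t^2$. Then $b_i\le D^2t$ for every $i$.*

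**Proof** Consider the problem restricted to $H$, whose solution also satisfies (3) and (4). If $\max_ib_i\le1$, then (3) gives $1/X_{jj}\ge2\lambda\ge1$. Hence, for $j\ne i$,

$$(X_{ij}/X_{ii})^2=(e_j^Tp_i)^2\le X_{jj}\|p_i\|_\Omega^2\le tb_i.$$

Thus $b_i\le D\sqrt{tb_i}$, that is, $b_i\le D^2t\le1/2$. All $b_i$ vanish at $\lambda=1$, so by continuity this bound persists as the parameter decreases to the given $\lambda$.

If $H\supseteq\widehat G_\lambda$, the restricted and unrestricted solutions coincide. In the other case, (4) gives $|\Omega_{ij}-\Sigma_{ij}|\le\lambda$ outside $H$, so they coincide by (2). ∎

The second condition does not require $\lambda$ to be close to one. It applies when each variable is strongly correlated with many others.

**Lemma 6** *Let $\Pi$ be symmetric, positive semidefinite and stochastic. Then*

$$\mathbb E\|2\lambda X_u-e_u\|_2\le3\sqrt{\frac{\operatorname{trace}\Pi}{n}}+\sqrt{\frac{\langle\Pi,J-\Sigma\rangle}{\lambda n}}.$$

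**Proof** Let $F=2\lambda X-(I-\Pi)$ and $\Omega=X^{-1}$. Lemma 3 gives $4\lambda^2\operatorname{trace}X\le2\lambda n$. Moreover,

$$\langle\Omega,(I-\Pi)^2\rangle\le\langle\Omega,I-\Pi\rangle=\sum_{i,j}\Pi_{ij}(\Omega_{ii}-\Omega_{ij})\le2\lambda n+\langle\Pi,J-\Sigma\rangle.$$

Expanding the square, we obtain $\operatorname{trace}(F\Omega F)\le4\lambda\operatorname{trace}\Pi+\langle\Pi,J-\Sigma\rangle$. On the other hand, $X\preceq\operatorname{diag}(\|X_i\|_1)$, so

$$\operatorname{trace}(F\Omega F)\ge\sum_i\frac{\|F_i\|_2^2}{\|X_i\|_1}\ge\frac\lambda n\Big(\sum_i\|F_i\|_2\Big)^2$$

by the Cauchy–Schwarz inequality and Lemma 3. Finally, use $\|\Pi_i\|_2^2\le\Pi_{ii}$. ∎

Sparsity connects Lemmas 4 and 6. If $\deg_i$ is the degree of $i$ in $\widehat G_\lambda$, then

$$\|2\lambda X_i-e_i\|_2\le\tfrac12\quad\Longrightarrow\quad b_i\le2\sqrt{\deg_i}\,\|2\lambda X_i-e_i\|_2.\tag{5}$$

### 2.3 Properties of Recurrent Circuits

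Let $\Gamma'$ be the covariance matrix obtained from $L$ with any choice of ground conductances. The maximum principle, the strong Markov property and Rayleigh monotonicity give, respectively (Lyons and Peres, 2016, Chapter 2),

$$0\le\Gamma'_{ij}\le\Gamma'_{ii},\qquad\Gamma'_{jk}\Gamma'_{ii}\ge\Gamma'_{ji}\Gamma'_{ik},\qquad\|e_i-e_j\|_{\Gamma'}^2\le\operatorname{dist}(i,j).\tag{6}$$

In particular, $\Gamma'_{ii}-\Gamma'_{ij}$ and $|\Gamma'_{ii}-\Gamma'_{jj}|$ are at most $\operatorname{dist}(i,j)$.

For a fixed $\varepsilon\in(0,1]$, define

$$\Pi=\varepsilon(L+\varepsilon I)^{-1},\qquad\gamma_i=\Pi_{ii}/\varepsilon,\qquad\kappa(\varepsilon)=\limsup_n\mathbb E[1/\gamma_u].$$

**Lemma 7** *The following statements hold.*

*(a) $\Pi$ is symmetric, positive definite and stochastic, and $\sum_{j\notin B_m(i)}\Pi_{ij}\le(1+\varepsilon/\beta)^{-m}$.*

*(b) For large $n$, every diagonal entry of $\Pi$ is at most $3\sqrt\varepsilon$.*

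*(c) $\frac12\|\Pi_i-\Pi_j\|_1\le1-\Pi_{ij}/\Pi_{ii}\le\operatorname{dist}(i,j)/\gamma_i$.*

*(d) $\mathbb E[1/v_u]\to0$, and $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof** Part (a) follows by expanding $\Pi$ in powers of the stochastic matrix $I-L/\beta$.

For (b), sum the inequality $\Pi_{ij}\ge\Pi_{ii}-\varepsilon m$ over the $m=\lceil\varepsilon^{-1/2}\rceil$ nodes nearest to $i$. This gives $\Pi_{ii}\le1/m+\varepsilon m$.

By (6), $\Pi_j\ge(\Pi_{ij}/\Pi_{ii})\Pi_i$ entrywise and $\Pi_{ii}-\Pi_{ij}\le\varepsilon\operatorname{dist}(i,j)$. These imply (c).

For (d), note that $1/v_i=\min\{f^TCf:f_i=1\}$. The minimizer defining $\operatorname{cap}_\ell(i)$ can be taken with values in $[0,1]$. Therefore $1/v_i\le\operatorname{cap}_\ell(i)+\sum_{j\in B_\ell(i)}g_j$, and similarly $1/\gamma_i\le\operatorname{cap}_\ell(i)+\varepsilon(d+1)^\ell$. Now apply Definition 2. ∎

The next lemma is the central use of recurrence. For a single matrix $Y$, the inequality $\langle LYL,Y\rangle\le0$ forces $LYL=0$. We need this conclusion when only the entries of $LYL$ at bounded distance are controlled.

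**Lemma 8** *Let $Y$ be symmetric with entries in $[0,2]$, and let $Q=LYL$. Obtain $Q^\ell$ from $Q$ by setting to zero all entries at distance greater than $\ell$. Suppose that, for a constant $c$ and every $\ell$,*

$$\limsup_n\|Q^\ell\|_1/n\le c,\qquad\limsup_n\langle Q^\ell,Y\rangle/n\le0.$$

*Then $\|Q^\ell\|_{\rm Fr}^2=o(n)$ for every $\ell$.*

**Proof** By passing to subsequences, we may assume that $a_\ell=\lim_n\|Q^\ell\|_1/n$ exists for each $\ell$. Then $\rho_\ell=\sup_ma_m-a_\ell$ decreases to zero.

Call a sequence of matrices $F$ local if $\sup_{n,i}\sum_{j\notin B_m(i)}|F_{ij}|\to0$ as $m\to\infty$. Suppose that $F$ is local and that its entries are bounded by $f$ in magnitude. Since $|Q_{ij}|\le2\beta^2$, splitting the following sum at a large fixed distance gives

$$\sum_{i,j}|Q_{ij}-Q^\ell_{ij}|\,|F_{ij}|\le(f\rho_\ell+o(1))\,n.\tag{7}$$

First take $F_{ij}=\Pi_{ij}/\Pi_{ii}\in[0,1]$. This matrix is local, by Lemma 7(a) and the bound $\Pi_{ii}\ge\varepsilon/(\beta+1)$. Since $L\Pi=\varepsilon(I-\Pi)$,

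$$\Big|\sum_jQ_{ij}F_{ij}\Big|=\frac{|(LY(I-\Pi))_{ii}|}{\gamma_i}\le\frac{4\beta}{\gamma_i}.$$

Together with (7) and Lemma 7(c), this yields

$$\|Q^\ell\mathbf1\|_1\le(\rho_\ell+c_\ell\kappa(\varepsilon)+o(1))\,n,$$

where $c_\ell$ does not depend on $\varepsilon$. Row $i$ of $Q^\ell\Pi$ is the transpose of $(Q^\ell\mathbf1)_i\Pi_i+\sum_jQ^\ell_{ij}(\Pi_j-\Pi_i)$. Applying Lemma 7(c) again and enlarging $c_\ell$, we obtain, for every fixed $m\ge\ell$,

$$\|Q^m\Pi\|_1\le\|Q^\ell\Pi\|_1+\|Q^m-Q^\ell\|_1\le(2\rho_\ell+c_\ell\kappa(\varepsilon)+o(1))\,n.\tag{8}$$

Next take $F=\varepsilon^{-2}\Pi Q^m\Pi$. It is local, and its entries are bounded by $2\beta^2\varepsilon^{-2}$. Since $\Pi/\varepsilon\succeq I/(\beta+1)$, we have $\langle Q^m,F\rangle\ge\|Q^m\|_{\rm Fr}^2/(\beta+1)^2$. Also,

$$\langle Q,F\rangle=\langle(I-\Pi)Y(I-\Pi),Q^m\rangle\le\langle Y,Q^m\rangle+6\|Q^m\Pi\|_1.$$

By (7) and (8),

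$$\limsup_n\frac{\|Q^m\|_{\rm Fr}^2}{(\beta+1)^2n}\le12\rho_\ell+6c_\ell\kappa(\varepsilon)+2\beta^2\varepsilon^{-2}\rho_m.$$

The left side is nondecreasing in $m$. Let $m\to\infty$, then $\varepsilon\to0$, and then $\ell\to\infty$. ∎

We now collect the required properties of the sample. Let $N=\widehat\Gamma-\Gamma$, and let $V_0$ consist of $\lceil\sqrt n\rceil$ nodes with the smallest values of $v_i$.

**Lemma 9** *With probability tending to one over the sample, the following hold.*

*(a) If $a$ and $b$ are supported on a common set of $s\le\delta^{-2}$ nodes, then $|a^TNb|\le15\sqrt s\,\delta\|a\|_\Gamma\|b\|_\Gamma$.*

*(b) For every $i$, at least $n^{1/4}$ nodes $j\in V_0\setminus B_1(i)$ satisfy $|(CNC)_{ij}|\ge\delta/4$.*

*(c) $\sum_{i,j}(2d)^{-\operatorname{dist}(i,j)}(CNC)_{ij}^2\le n\delta^2/\sqrt{\log n}$.*

**Proof** The case $r=\infty$ is trivial. The singular values of an $r\times s$ standard Gaussian matrix lie within $\sqrt s+y$ of $\sqrt r$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Take $y=2\sqrt{s\log n}$ and a union bound over supports to obtain (a).

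The vector $\zeta=Cx$ has covariance $C$, and $CNC$ is the error of its sample covariance. Fix $i$, and choose $\Omega(\sqrt n)$ pairwise nonadjacent nodes $j\in V_0\setminus B_1(i)$. The corresponding variables $\zeta_j$ and the variable $\zeta_i$ are independent, with variances at least one. Conditionally on the samples of $\zeta_i$, the entries $(CNC)_{ij}$ are independent centered Gaussians. Their variances are at least $1/(4r)$ if the sample variance of $\zeta_i$ is at least $1/4$, which (a) guarantees. Each then exceeds $\delta/4$ in magnitude with probability at least $n^{-1/7}$. A Chernoff bound and a union bound over $i$ prove (b).

Each entry of $CNC$ has mean zero and variance at most $2\beta^2/r$. Markov's inequality proves (c). ∎

Call a sample *regular* if it satisfies (a)–(c). Applying (a) to pairs of nodes gives, uniformly for $i\ne j$ and large $n$,

$$\widehat\Gamma_{ii}=(1+O(\delta))v_i,\qquad1-\Sigma_{ij}^2=(1+O(\delta))\big(1-(\Sigma_*)_{ij}^2\big),\qquad1-\Sigma_{ij}\le\frac{\operatorname{dist}(i,j)}{\sqrt{v_iv_j}}.\tag{9}$$

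The second relation compares $2\times2$ determinants. The third uses (6) and $2(\widehat\Gamma_{ii}\widehat\Gamma_{jj})^{1/2}(1-\Sigma_{ij})\le\|e_i-e_j\|_{\widehat\Gamma}^2$. In view of Lemmas 7(d) and 9(c), regular samples satisfy, for fixed $\ell$ and all $j\in B_\ell(u)$,

$$\Sigma_{uj}=1-o_p(1),\qquad\widehat\Gamma_{jj}/\widehat\Gamma_{uu}=1+o_p(1),\qquad g_j=o_p(1),\qquad(CNC)_{uj}=o_p(\delta).\tag{10}$$

### 2.4 Sparse Solutions for Small Regularization

We return to the units of the circuit by setting

$$S_{ij}=\frac{X_{ij}}{(\widehat\Gamma_{ii}\widehat\Gamma_{jj})^{1/2}},\qquad\mu_i=\lambda\widehat\Gamma_{ii},\qquad M=\operatorname{diag}(\mu),\qquad\Lambda=M^{1/2}ZM^{1/2}.$$

Then $W:=S^{-1}=\widehat\Gamma+\Lambda$. Computing $SWC$ gives the exact identity

$$C-S=S(N+\Lambda)C.\tag{11}$$

We compare $S$ with the ridge estimate $A=(\Gamma+2M)^{-1}$. By the Woodbury formula,

$$2M^{1/2}AM^{1/2}=I-P,\qquad P=(2M)^{-1/2}\,\Gamma'\,(2M)^{-1/2},\qquad\Gamma'=\big(C+(2M)^{-1}\big)^{-1}.\tag{12}$$

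Here $0\preceq P\preceq I$, and $\Gamma'$ satisfies (6). In particular, the off-diagonal entries of $A$ are nonpositive.

**Lemma 10** *For a regular sample, or for $r=\infty$,*

$$\langle S,\widehat\Gamma+2M\rangle\le\frac n{1-\lambda},\qquad\langle A,W\rangle\le(1+O(\delta))\,n.$$

**Proof** The first inequality follows from Lemma 3. For the second, let $m=M^{1/2}\mathbf1$. The sign pattern of $A$ gives

$$\langle A,\Lambda\rangle\le2\langle A,M\rangle-m^TAm\le2\langle A,M\rangle.$$

The vector $y=A^{-1}\mathbf1$ is positive, and

$$A=\sum_{i<j}|A_{ij}|y_iy_j\Big(\frac{e_i}{y_i}-\frac{e_j}{y_j}\Big)\Big(\frac{e_i}{y_i}-\frac{e_j}{y_j}\Big)^T+\sum_i\frac{e_ie_i^T}{y_i}.$$

Applying Lemma 9(a) to each term gives $\langle A,\widehat\Gamma\rangle\le(1+O(\delta))\langle A,\Gamma\rangle$. Finally, $\langle A,\Gamma+2M\rangle=n$. ∎

In the rest of this subsection, fix a sequence of regular samples and any parameters $\lambda\to0$ for which $\widehat G_\lambda$ has average degree at most a constant $D$. Thus $\deg_u=O_p(1)$. No lower bound on $\lambda$ is assumed, and $\widehat\Gamma$ may be singular.

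**Lemma 11** *We have $\|S_u\|_\Gamma=O_p(1)$ and $\|2\lambda X_u-e_u+P_u\|_2=o_p(1)$.*

**Proof** Let $T=\operatorname{diag}((1+\deg_i)S_{ii})$. Since $|S_{ij}|\le\sqrt{S_{ii}S_{jj}}$, we have $S\preceq T$, and hence $ST^{-1}S\preceq S$. Lemma 10 gives

$$\sum_i\|S_i\|^2_{\widehat\Gamma+2M}/T_{ii}=O(n).$$

By Lemma 9(a), $\|S_u\|_{\Gamma+2M}^2=O_p(S_{uu})$. The left side is at least $(\beta^{-1}+2\mu_u)S_{uu}^2$. Therefore

$$(1+\mu_u)T_{uu}=O_p(1),\qquad\|S_u\|_\Gamma=O_p(1).\tag{13}$$

To replace $\widehat\Gamma$ by $\Gamma$ in Lemma 10, we approximate $S$ from below by a matrix with a sparse factor. Fix $\alpha\in(0,1/10)$. Choose a constant $h\ge1$ such that

$$U=\{i:\ \deg_i\le h,\ (1+\mu_i)T_{ii}\le h\}$$

has at least $(1-\alpha)n$ elements for large $n$. The matrix $\bar S=T_{UU}^{-1/2}S_{UU}T_{UU}^{-1/2}$ has its eigenvalues in $(0,1]$. We claim that at least $(1-9\alpha)n$ of them are at least $\alpha^3/h$.

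Since $\langle A,W\rangle\le2n$, the inequality $y^TSy\ge\alpha\,y^TAy$ holds on a subspace of codimension at most $2\alpha n$. Lemma 7(b), with $\varepsilon=\alpha^2$, shows that $L$ has at most $6\alpha n$ eigenvalues below $\alpha^2$. The same is then true of $C$. Thus $A^{-1}$ is bounded above by $\alpha^{-2}(I+M)$ plus a positive semidefinite matrix of rank at most $6\alpha n$. It follows that $y^TAy\ge\alpha^2y^T(I+M)^{-1}y$ on a subspace of codimension at most $6\alpha n$. Intersecting both subspaces with the vectors supported on $U$ proves the claim.

By the Weierstrass theorem, there is a polynomial $q$, independent of $n$, such that

$$(z+\alpha^4/h)^{-1}\le q(z)^2\le z^{-1}\qquad\text{for }z\in(0,1].$$

Let $F=S_{\cdot U}T_{UU}^{-1/2}q(\bar S)$, where $S_{\cdot U}$ consists of the columns indexed by $U$. Each column of $F$ has a bounded number of nonzero entries. Moreover, $F^TWF=\bar Sq(\bar S)^2\preceq I$. Hence

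$$FF^T\preceq S,\qquad\operatorname{trace}(F^TWF)\ge(1-10\alpha)n.$$

Lemmas 9(a) and 10 now give

$$\langle FF^T,A^{-1}\rangle\le(1+o(1))\langle S,\widehat\Gamma+2M\rangle\le n+o(n),\qquad\langle FF^T,WAW\rangle\le\langle A,W\rangle\le n+o(n).$$

Consequently,

$$\|A^{-1/2}(I-AW)F\|_{\rm Fr}^2=\langle FF^T,A^{-1}-2W+WAW\rangle\le20\alpha n+o(n).$$

Since $(I-AW)S=S-A$ and $q^2\ge1/2$, the left side is at least $\frac12\sum_{i\in U}\|S_i-A_i\|_{A^{-1}}^2/T_{ii}$. As $\alpha$ is arbitrary, $\|S_u-A_u\|_{A^{-1}}^2=o_p(T_{uu})$. Using $A^{-1}\succeq2M$ and (13), we obtain

$$\sum_j\mu_u\mu_j(S_{uj}-A_{uj})^2=o_p(1).$$

By (12), this is the second assertion. ∎

The ridge estimate is dense on each component. It can be this close to a sparse matrix only if the penalty is negligible in the units of the circuit.

**Lemma 12** *We have $\mu_u=o_p(1)$.*

**Proof** Suppose that $\Pr(\mu_u\ge\alpha)\ge\alpha>0$ along a subsequence. Fix $\ell>2D/\alpha$. Choose $h\ge1$ such that, with probability at least $1-\alpha/4$, all $j\in B_\ell(u)$ have $\deg_j\le h$. We show that, on the intersection of these two events and outside an event of probability $o(1)$, the node $u$ is adjacent in $\widehat G_\lambda$ to every other node of $B_\ell(u)$. This contradicts $\mathbb E\deg_u\le D$.

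For fixed $m$ and $j\in B_m(u)$, relations (6), (10) and (12) give $P_{uj}\ge P_{uu}-m/(2\mu_u)-o_p(1)$. Since $\|P_u\|_2^2\le P_{uu}\le1$, it follows that

$$\|P_u\|_2^2\le m^{-1/2}+\frac m{2\mu_u}+o_p(1).$$

The same estimate holds at every node of $B_\ell(u)$. By Lemma 11 and (5), there is therefore a constant $\omega$ such that $\mu_u\ge\omega$ implies $b_j\le1/2$ for all $j\in B_\ell(u)$. Since $\lambda\to0$ and $\Sigma_{uj}=1-o_p(1)$, Lemma 4 gives the required edges in this case.

It remains to consider $\alpha\le\mu_u\le\omega$. On $B_\ell(u)$, the diagonal entries of $C+(2M)^{-1}$ are then at most $\beta+1/\alpha$. Applying the equation $(C+(2M)^{-1})\Gamma'_u=e_u$ along a shortest path gives $\Gamma'_{uj}\ge(\beta+1/\alpha)^{-\ell-1}$ for $j\in B_\ell(u)$. Thus $P_{uj}$ is bounded below by a positive constant, and Lemma 11 gives $X_{uj}\ne0$. ∎

We call $\widehat G_\lambda$ ***$D$-sparse*** if its maximum degree is at most $D$, or if the circuits are balanced and its average degree is at most $D$.

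**Theorem 13** *Suppose that the samples are regular, $\lambda\to0$, and $\widehat G_\lambda$ is $D$-sparse. Then, for fixed $\ell$ and all $j\in B_\ell(u)$,*

$$S_{uj}=C_{uj}-2\mu_u(L^2)_{uj}+o_p(\mu_u).\tag{14}$$

*In particular, $\widehat G_\lambda$ contains all but $o(n)$ edges of $G^2$.*

**Proof** Let $\Delta=S-C$, and let $\mu_u^*$ be the largest $\mu_j$ on the union of the supports of $S_u$ and $C_u$. We first note that $\mu_u^*=o_p(1)$. If the maximum degree is bounded, this follows from Lemma 12 by a union bound. If the circuits are balanced, a fixed positive fraction of the nodes have $v_i$ comparable to $\max_jv_j$. Lemma 12 then gives $\max_j\mu_j\to0$.

*Linearization.* Put $w=\sum_j|S_{uj}|\sqrt{\mu_j}$ and $w'=\sum_j|\Delta_{uj}|\sqrt{\mu_j}$. Adjacent nodes of $G$ have comparable values of $\mu$, by (6), (9) and $v_i\ge1/\beta$. Hence $w\le w'+O(\sqrt{\mu_u})$. Identity (11), together with Lemmas 9(a) and 11, gives

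$$|\Delta_{uj}|\le O_p(\delta)+O(w\sqrt{\mu_j})\qquad\text{uniformly in }j.$$

The vector $\Delta_u$ has $O_p(1)$ nonzero entries, so $w'=O_p(\delta\sqrt{\mu_u^*}+w\mu_u^*)$. Therefore $w'=o_p(\delta+\sqrt{\mu_u})$. Using (11) again,

$$\|\Delta_u\|_\Gamma^2=-S_u^T(N+\Lambda)\Delta_u\le O_p(\delta)\|\Delta_u\|_\Gamma+ww',$$

so $\|\Delta_u\|_\Gamma=o_p(1)$. We may now replace $S$ by $C$ on the right side of (11). Uniformly over all $j$ with $\mu_j\le2\mu_u$,

$$-\Delta_{uj}=(CNC)_{uj}+(C\Lambda C)_{uj}+o_p(\delta+\mu_u).\tag{15}$$

*Removal of the noise.* With probability tending to one, $u\notin V_0$ and $\deg_u<n^{1/4}$. Lemma 9(b) then supplies a node $j$ with $\mu_j\le2\mu_u$, $\Delta_{uj}=0$ and $|(CNC)_{uj}|\ge\delta/4$. Since $(C\Lambda C)_{uj}=O(\mu_u)$, relation (15) forces $\delta=O_p(\mu_u)$. By (10) and (15),

$$-\Delta_{uj}/\mu_u=(LZL)_{uj}+o_p(1)\qquad\text{for }j\in B_\ell(u).\tag{16}$$

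In particular, with probability tending to one, $S_{uj}<0$ on all edges of $G$ at $u$.

*Identification of the limit.* Let $Y=Z+J-2I$. Its entries lie in $[0,2]$, and they vanish on the diagonal and wherever $S_{ij}<0$. Since $LJ=0$, the matrix $Q=LYL$ satisfies

$$Q_{uj}=-\Delta_{uj}/\mu_u-2(L^2)_{uj}+o_p(1)\qquad\text{for }j\in B_\ell(u).\tag{17}$$

We check the two hypotheses of Lemma 8. The entries of $Q$ and $Y$ are bounded, so the $o_p(1)$ errors below contribute $o(1)$ to expectations.

- If $j\notin B_2(u)$ and $S_{uj}=0$, then (17) gives $Q_{uj}=o_p(1)$. Hence $\limsup_n\|Q^\ell\|_1/n\le2\beta^2(D+d^2+1)$ for every $\ell$.
- If $Y_{uj}>0$, then $j\ne u$ and $S_{uj}\ge0$, so $uj$ is not an edge of $G$. Thus $\Delta_{uj}\ge0$ and $(L^2)_{uj}\ge0$. By (17), $Q_{uj}Y_{uj}\le o_p(1)$, and hence $\limsup_n\langle Q^\ell,Y\rangle/n\le0$.

Lemma 8 gives $Q_{uj}=o_p(1)$, which is (14). The last assertion follows because $(L^2)_{ij}\ge1$ whenever $\operatorname{dist}(i,j)=2$. ∎

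### 2.5 Classification of All Sparse Solutions

**Theorem 14** *Consider a weakly grounded recurrent sequence of circuits with $r/\log n\to\infty$. Fix $D\ge1$ and $\eta>0$. With probability tending to one, every $\lambda\in(0,1)$ for which $\widehat G_\lambda$ is $D$-sparse satisfies one of the following.*

*(I) We have $\lambda\ge1-\eta$, and there is a set $U$ of at least $(1-\eta)n$ nodes such that, for distinct $i,j\in U$,*

$$|\Sigma_{ij}|>\lambda+\eta(1-\lambda)\quad\Longrightarrow\quad ij\in\widehat G_\lambda\quad\Longrightarrow\quad|\Sigma_{ij}|>\lambda-\eta(1-\lambda).\tag{18}$$

*If the maximum degree of $\widehat G_\lambda$ is at most $D$, then $U$ contains every node.*

*(II) We have $\lambda\le\eta$, and $\widehat G_\lambda$ contains all but at most $\eta n$ edges of $G^2$.*

**Proof** By Lemma 9, it suffices to prove the statement for all regular samples and all large $n$. Suppose that there is a sequence of counterexamples, and pass to a subsequence with $\lambda\to\lambda_0$. If $\lambda_0=0$, Theorem 13 gives (II), a contradiction.

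Let $\lambda_0>0$. For fixed $\varepsilon$, Lemma 7(a) and (10) give $\langle\Pi,J-\Sigma\rangle=o(n)$. Apply Lemmas 6 and 7(b), and let $\varepsilon\to0$. This shows that $\|2\lambda X_u-e_u\|_2=o_p(1)$, so $b_u=o_p(1)$ by (5). Lemma 4 now gives (18) on the set $U=\{i:b_i\le\eta\}$, which has $n-o(n)$ elements.

If $\lambda_0<1$, then Lemma 4 and (10) would join $u$ to all other nodes of $B_\ell(u)$ with probability tending to one, for every $\ell$. This contradicts sparsity, so $\lambda_0=1$. If the maximum degree is at most $D$, Lemma 5 with $H=\widehat G_\lambda$ shows that $U$ contains all nodes. Thus (I) holds, again a contradiction. ∎

Two features of this theorem should be noted:

- It is simultaneous in $\lambda$, so it covers every tuning rule, including one that knows the true circuit.
- The tolerance in (18) is relative to $1-\lambda$. This is necessary for the statement to be informative, because almost all correlations between nearby nodes tend to one.

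Call a pair an *$\eta$-tie* if $\big||\Sigma_{ij}|-\sigma_k\big|\le\eta(1-\sigma_k)$. Let $H_k$ be the graph of pairs with $1-|\Sigma_{ij}|\le2(1-\sigma_k)$.

**Corollary 15** *Under the assumptions of Theorem 14, the following hold with probability tending to one, for every $1\le k\le|G^2|-\eta n$ and every $\lambda$ with $|\widehat G_\lambda|=k$.*

*(a) If $\widehat G_\lambda$ has maximum degree at most $D$, then $\widehat G_\lambda$ and $\mathcal G(\Sigma_k)$ differ only in $\eta$-ties.*

*(b) If the circuits are balanced and $H_k$ has maximum degree at most $D$, then they differ only in $\eta$-ties and at most $\eta n$ other pairs.*

*In particular, if some $\lambda$ gives $\widehat G_\lambda=G$, then thresholding recovers $G$ up to $\eta$-ties.*

**Proof** Apply Theorem 14 with degree bound $\max(D,d^2)$ and a tolerance $\eta'$ that is small in terms of $\eta$ and $D$. The bound on $k$ excludes (II).

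Suppose that (18) holds for all pairs with some tolerance $\tau$. Then $\widehat G_\lambda$ lies between two thresholded graphs. By counting edges, so does $\mathcal G(\Sigma_k)$. If these two graphs with $k$ edges differ, then $\sigma_k$ and the magnitudes of all disputed entries lie in $[\lambda-\tau t,\lambda+\tau t]$. Every disputed pair is therefore a $2\tau/(1-\tau)$-tie. This proves (a).

For (b), first let $t\le\frac32(1-\sigma_k)$. Then Lemma 5 applies with $H=H_k$, and Lemma 4 gives (18) for all pairs with $\tau=D^2\eta'$. If instead $t>\frac32(1-\sigma_k)$, then (18) places every edge of $\mathcal G(\Sigma_k)$ with both ends in $U$ into $\widehat G_\lambda$. The two graphs then differ in at most $2D\eta'n$ pairs.

For large $n$, every node has another node at distance two. Hence $|G|\le|G^2|-n/2$, and the last assertion follows from (a) with $D=d$. ∎

Part (b) assumes nothing about $S^{\rm opt}$ or $\lambda$ except the number of edges. For a fixed circuit, the same mechanism gives an exact statement with no restriction on the topology.

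**Theorem 16** *Fix a connected network whose effective resistances $R_{ij}$, $i<j$, are distinct. Let its ground conductances be $\theta g_i$, where $g\ne0$ is fixed, and let $r=\infty$. For all sufficiently small $\theta>0$ and every $\lambda$, either $\widehat G_\lambda=\mathcal G(\Sigma_k)$ with $k=|\widehat G_\lambda|$, or $\widehat G_\lambda\supseteq G^2$.*

**Proof** Suppose that there are counterexamples with $\theta\to0$. Pass to a subsequence with $\lambda\to\lambda_0$, $\mu_1\to\mu_0\in[0,\infty]$ and $Z\to Z_0$. We have $v_1\to\infty$, $|v_i-v_j|=O(1)$ and $\|e_i-e_j\|_\Gamma^2\to R_{ij}$. Thus $\mu_i/\mu_1\to1$, $\Sigma\to J$ and $2v_1(1-\Sigma_{ij})\to R_{ij}$.

If $\lambda_0=1$, then Lemmas 4 and 5, with $H$ complete, give (18) with vanishing tolerance. At most one pair is left undecided, so $\widehat G_\lambda$ is a thresholded graph. If $0<\lambda_0<1$, then $X$ converges to the solution for $\Sigma=J$. This solution is $((1-\lambda_0)J+2\lambda_0I)^{-1}$, which has no zero entry.

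Let $\lambda_0=0$. Lemma 10 shows that $F=A^{-1/2}SA^{-1/2}$ satisfies $\operatorname{trace}(F+F^{-1}-2I)\to0$. Hence $F\to I$, and $2\lambda X=I-P+o(1)$.

- If $0<\mu_0<\infty$, then $P\to(I+2\mu_0L)^{-1}$, which has positive entries. So $\widehat G_\lambda$ is complete.
- If $\mu_0=\infty$, then all but one eigenvalue of $P^{-1}=I+2M^{1/2}CM^{1/2}$ diverge. Also, $\mathbf1^T(P^{-1}-I)\mathbf1\le2\lambda\langle C,\Gamma\rangle\to0$, because $C_{ij}\le0$ and $\Gamma_{ij}\le\sqrt{v_iv_j}$ for $i\ne j$. Thus $P\to J/n$, and $\widehat G_\lambda$ is complete.
- If $\mu_0=0$, then $S\to L$, and (11) gives $(C-S)/\mu_1\to LZ_0L$. With $Y=Z_0+J-2I$, the sign argument in Theorem 13 gives $\langle LYL,Y\rangle\le0$, so $LYL=0$. Hence $(C-S)/\mu_1\to2L^2$, and $\widehat G_\lambda\supseteq G^2$.

Each case contradicts the choice of the sequence. ∎

## 3. Examples

Both examples use $r=\infty$.

**Example 1 (recurrence cannot be dropped):** Take a $q$-regular graph, $q\ge4$, that is transitive on its directed edges. Such graphs exist with arbitrarily large girth, as quotients of the $q$-regular tree by finite-index normal subgroups of the residually finite group $\mathbb Z_q*\mathbb Z_2$. Use unit conductances and a common ground conductance $g$.

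The correlation of two nodes is the probability that a walk started at one reaches the other before the ground. As the girth grows, it converges to $a^{\operatorname{dist}(i,j)}$, where $a<1/(q-1)$ solves $(q+g)a=1+(q-1)a^2$. The convergence is uniform over pairs and over $g$ bounded away from zero. As $g\to0$, we have $a\to1/(q-1)$.

Fix $\lambda<a$, and let $\rho$ be the correlation across an edge. Increase the ground conductance until this correlation equals $(\rho-\lambda)/(1+\lambda)$, and let $\Omega$ be $1+\lambda$ times the resulting correlation matrix. Then $\Omega^{-1}$ has support graph $G$ and satisfies (2) on the diagonal and the edges. At distance $\ell\ge2$, the limit of $|\Sigma_{ij}-\Omega_{ij}|$ is

$$a^\ell-\frac{(a-\lambda)^\ell}{(1+\lambda)^{\ell-1}}\le\big(\ell a^{\ell-1}+(\ell-1)a^\ell\big)\lambda\le\tfrac79\lambda.$$

So $\widehat G_\lambda=G$ when the girth is large.

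Now form a disjoint union in which half of the nodes have $q=4$ and half have $q=11$. Let $g\to0$ slowly relative to the girth. This sequence is weakly grounded, and graphical lasso with $\lambda=1/20$ recovers all of its $15n/4$ edges exactly. However, the first half contains $4n$ pairs with correlation at least $1/9-o(1)$, whereas the edges of the second half have correlation $1/10+o(1)$. Thresholding with $k=|G|$ therefore misses all $11n/4$ edges of the second half.

**Example 2 (the bound on $k$ is sharp):** Let $G$ be a path whose neighboring correlations $a_i=\Sigma_{i,i+1}$ all exceed $\sqrt2-1$. We show that $\widehat G_\lambda=G^2$ for all sufficiently small $\lambda$.

Let $\Omega(\lambda)$ agree with $\Sigma+\lambda(2I-J)$ on the band $|i-j|\le2$ and have an inverse supported on this band. By the inverse function theorem, it exists and is smooth near $\lambda=0$, with $\Omega(0)=\Sigma$. Put

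$$\dot\Omega=\Omega'(0),\qquad f_i=e_i-a_ie_{i+1},\qquad h_j=e_j-a_{j-1}e_{j-1}.$$

For $j-i\ge3$, the conditional covariance under $\Omega(\lambda)$ of variables $i$ and $j$, given the variables between them, is zero. Differentiating at $\lambda=0$ gives $f_i^T\dot\Omega h_j=0$. Since $\dot\Omega_{ij}=-1$ at distances one and two, this recursion has the solution

$$\dot\Omega_{ij}=-1+\sum_{i\le p,\ q\le j,\ q-p\ge3}\Sigma_{ip}(1-a_p)(1-a_{q-1})\Sigma_{qj}.$$

The sum is positive. It is also less than one, because $\Sigma_{ip}(1-a_p)=\Sigma_{ip}-\Sigma_{i,p+1}$ telescopes in $p$, and likewise in $q$. Thus the inequalities in (2) hold outside the band for small $\lambda$.

It remains to check the signs inside the band. At distance one they are negative by continuity. Column $i$ of $\Sigma^{-1}$ is a positive multiple of $f_i$ plus a multiple of $f_{i-1}$. Column $j$ is a positive multiple of $h_j$ plus a multiple of $h_{j+1}$. (The second terms are absent at the ends of the path.) Hence the derivative of $(\Omega^{-1})_{i,i+2}$ at zero is a negative multiple of

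$$f_i^T\dot\Omega h_{i+2}=(1+a_i)(1+a_{i+1})-2>0.$$

This verifies (2). The next section gives such a path for which $G^2$ is far from the thresholded graph of the same size.

## 4. Case Study on Resistor Chains

Consider the path with unit conductances, grounded only at its first node, with $g_1=1$. Then $\Gamma_{ij}=\min(i,j)$, so the voltages form a Gaussian random walk. This sequence is planar, weakly grounded and balanced.

**Theorem 17** *For the uniform chain with $r/\log n\to\infty$, the following hold with probability tending to one.*

*(a) Every solution of graphical lasso with $n-1$ edges misses $(1/3+o(1))n$ edges of $G$.*

*(b) The minimum over $\lambda$ of the total number of false and missed edges is $(1/2+o(1))n$.*

*(c) If $r=\infty$ and $k=|G^2|$, some solution with $k$ edges shares only $(7/10+o(1))k$ of them with $\mathcal G(\Sigma_k)$.*

**Proof** By (9), $1-\Sigma_{ij}^2=(1+o(1))(j-i)/j$ uniformly for $i<j$. For bounded $c>0$, the graph of pairs with $1-|\Sigma_{ij}|\le c/(2n)$ therefore has bounded degree. It contains

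$$n(1-\ell/c)_++o(n)\tag{19}$$

pairs at distance $\ell$. Having $n-1$ edges corresponds to $c=3+o(1)$, at which one third of the true edges are absent. There are $O(\eta n)$ $\eta$-ties, so Corollary 15(b) proves (a).

For (b), a graph with fewer than $n$ errors has fewer than $2n$ edges, so Theorem 14 applies. Alternative (II) gives at least $(1-\eta)n-2$ false edges. Under (I), put $c=2n(1-\lambda)$. By (18) and (19), the number of errors among pairs at distance at most two is at least

$$\big(\min(1,1/c)+(1-2/c)_+-O(\eta)\big)n\ge\big(1/2-O(\eta)\big)n$$

when $c\le4$. For $c>4$, the false edges at distance two already number at least $(1/2-O(\eta))n$. Lemmas 4 and 5 show that $\lambda=1-1/n$ attains $(1/2+o(1))n$ errors.

For (c), we have $a_i=\sqrt{i/(i+1)}>\sqrt2-1$, so Example 2 supplies the solution $G^2$. Thresholding with $2n-3$ edges corresponds to $c=5+o(1)$. By (19), it retains $(4/5+3/5+o(1))n$ edges of $G^2$. ∎

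## 5. Case Study on Mesh Circuits

Consider a square mesh with arbitrary conductances in $[1,K]$, in which a fixed number of nodes are grounded through a fixed conductance $g_0$. The mesh studied by Sojoudi (2016) belongs to this family.

**Corollary 18** *Let $r/\log n\to\infty$ and $\eta>0$. With probability tending to one, every solution of graphical lasso with $1\le k\le|G^2|-\eta n$ edges differs from $\mathcal G(\Sigma_k)$ only in $\eta$-ties and at most $\eta n$ other pairs. Moreover, no value of $\lambda$ recovers the mesh exactly.*

**Proof** In a square mesh, all effective resistances are $O(\log n)$, and $\operatorname{cap}_\ell(i)=O(1/\log(\ell+2))$ (Lyons and Peres, 2016, Chapter 2). Hence $\max_iv_i=O(\log n)$, and $v_i$ is of order $\log n$ at every node farther than $n^{1/4}$ from the grounded nodes. The circuits are thus balanced.

Among these nodes there are more than $|G^2|$ pairs at distance at most three. So (9) gives $1-\sigma_k=O(1/\log n)$. For $ij\in H_k$, it follows that

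$$\operatorname{Var}(x_j\mid x_i)=v_j\big(1-(\Sigma_*)_{ij}^2\big)=O(1).$$

If $B_\ell(j)$ avoids $i$ and all grounded nodes, this conditional variance is at least $1/\operatorname{cap}_\ell(j)$. Therefore $j$ lies within a bounded distance of $i$ or of a grounded node. Thus $H_k$ has bounded degree, and Corollary 15(b) applies.

If $\widehat G_\lambda=G$, then alternative (I) of Theorem 14 holds with arbitrarily small tolerance. This forces $|\Sigma_{ij}|\to1$ on every edge. At a grounded node $i$, however,

$$1-(\Sigma_*)_{ij}^2\ge\frac1{C_{ii}v_i}\ge\frac{g_0}\beta.$$

By (9), this is a contradiction. ∎

## 6. Conclusions

For weakly grounded planar circuits, the agreement between graphical lasso and thresholding does not depend on how the regularization parameter is chosen. Sparse solutions occur only at the two ends of the regularization path. At one end they are thresholded graphs up to near-ties. At the other they contain almost all pairs at distance two, which are the indirect dependencies that the method is meant to remove. More data does not change this.

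The results for growing circuits are asymptotic and give no convergence rate. They concern the support of the solution of (1), and do not cover procedures that prune this solution afterwards. It remains open whether the balance condition is needed when only the average degree of the solution is bounded.
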